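# The complexity of the reaching phase in symmetric sliding mode systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the cost of simulating the sliding mode system $\dot y\in-M\,\mathrm{Sgn}(y)$, where $M$ is a symmetric positive definite rational matrix whose order $m$ is part of the data. When $m=1$, the trajectory and its implicit Euler discretization reach the origin as early as the bounds on the control permit. We show that deciding whether this holds for a given instance is EXPTIME-complete, both in continuous and in discrete time. Hence no polynomial-time algorithm decides it. Approximating the reaching time to a tolerance written in binary is PSPACE-hard, and the implicit Euler method does so in polynomial space. The largest number of events of a trajectory is $2^{\Theta(m)}$. All the lower bounds hold under the restriction $\|M-I\|_2\le\varepsilon$, for any fixed $\varepsilon>0$. They use entries of widely different magnitudes, and concern exact or highly accurate simulation only.

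**Key-words:** sliding modes, backward Euler algorithm, event-driven methods, reaching time, complementarity problems, computational complexity.

## 1 Introduction

Sliding mode systems are simulated either by event-driven methods, which locate every switch [4], or by time-stepping methods, which do not. Acary and Brogliato [1] analyzed the implicit Euler method for the inclusion $\dot x\in f(t,x)-B\,\mathrm{Sgn}(Cx+D)$, under the condition $PB=C^T$ with $P=P^T>0$. They stressed that the iterates land exactly on the sliding surface, and that the method accommodates many switching surfaces. For one integrator, the proof of their Lemma 1 gives the number of steps in closed form. For several surfaces, their Lemma 3 asserts only that this number is finite. Later work extends the finite-time property to digital controllers [2, 3] and estimates the extinction time of homogeneous gradient flows [5, 6]. To our knowledge, it has not been asked whether the number of steps, or the reaching time which it approximates, can be found without going through the reaching phase.

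Lower bounds are known for other classes of systems. Reachability is undecidable for general piecewise constant vector fields [7], and stability is undecidable for general Skorokhod problems [8]. Parametric quadratic programs and equilibria of fluid queues may have exponentially many phases [9, 10]. Polynomial-space computations can be carried out by the simplex method [11], by online gradient descent [12] and by symmetric Hopfield networks [13]. These last constructions use, respectively, a pivoting rule, an objective which changes at each step, and a nonconvex energy. None of these is available for $\dot y\in-M\,\mathrm{Sgn}(y)$ with $M=M^T>0$, which is the gradient flow of a fixed norm.

Our aim is to determine the cost of simulating this system. The results are as follows.

- Deciding whether the scalar formula for the reaching time, or for the number of implicit Euler steps, is valid for a given instance is EXPTIME-complete.
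- Computing a prescribed number of digits of the reaching time is PSPACE-hard. The implicit Euler method with rounding does it in polynomial space.
- A trajectory has fewer than $3^m$ events, and it may have $2^{cm}$ of them for some $c>0$.

The lower bounds hold even when $M$ is within any fixed distance of the identity in the spectral norm. For such well-conditioned matrices, time-stepping attains a relative tolerance $\delta$ in time polynomial in $1/\delta$ and in the size of the data. Its worst-case advantage over event-driven methods is thus exponential in $m$.

Several ingredients are borrowed. Driving a symmetric network by an internal counter, and orienting it by geometrically decreasing weights, are ideas from Hopfield networks [13]. The encoding of Turing machines is that of [14], and the clock is in the spirit of the pulse constructions of [10]. The main new point is that the backward influence imposed by symmetry is cancelled *exactly*. This is needed because the signals become doubly exponentially small.

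Section 2 treats two small examples and Section 3 sets up the problem. Section 4 proves the upper bounds. Section 5 introduces an intermediate model of computation, which Section 6 implements by sliding mode systems. The main results are deduced in Section 7.

**Notations and definitions:** We set $\mathrm{sgn}(0)=[-1,1]$. The maps $\mathrm{Sgn}$, $|\cdot|$ and $(\cdot)_+=\max(0,\cdot)$ act componentwise. The indicator vector of a set $S$ is $\mathbf 1_S$, and $e_j=\mathbf 1_{\{j\}}$. Matrix norms are induced norms, so $\|\cdot\|_2\le\|\cdot\|_\infty$ on symmetric matrices. All data are rational and written in binary, and their *size* is their total number of digits. For complexity classes see [15].

## 2 A simple example

Consider first the perturbed scalar scheme
$$v_{k+1}=v_k+h(w_k-\sigma_{k+1}),\qquad \sigma_{k+1}\in\mathrm{sgn}(v_{k+1}),\qquad |w_k|\le\theta<1 .$$

**Lemma 1.** *One has $|v_{k+1}|\le(|v_k|-(1-\theta)h)_+$, and $v_k$ never changes sign. If $v_k=0$, then $v_{k+1}=0$ and $\sigma_{k+1}=w_k$.*

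**Proof:** If $v_{k+1}>0$, then $\sigma_{k+1}=1$ and $v_{k+1}\le v_k-(1-\theta)h$. The case $v_{k+1}<0$ is symmetric. All the assertions follow. □

For $w_k=0$ the origin is reached in exactly $\lceil|v_0|/h\rceil$ steps, and no control bounded by one is faster. This may fail with two surfaces.

**Example 1.** Take $\dot y=-Ms$, $s\in\mathrm{Sgn}(y)$, with
$$M=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad y(0)=(-3,13)^T .$$
The control is $(-1,1)$ on $(0,1)$, then $(1,1)$ on $(1,3)$, then $(1,2/5)$ on $(3,13)$. The origin is reached at time $13$, whereas the constant control $(1,7/11)$ reaches it at time $11$. The delay equals $\int_0^{13}(1-s_1)\,dt$. The reaching time therefore records the history of the last coordinate to vanish.

## 3 A class of differential inclusions

Let $M=M^T>0$ be of order $m$, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ and condition number $\chi$. Let $y_0\ne0$. We consider
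$$\dot y=-Ms,\qquad s\in\mathrm{Sgn}(y),\qquad y(0)=y_0, \tag{1}$$
and its implicit Euler discretization
$$y_{k+1}=y_k-hMs_{k+1},\qquad s_{k+1}\in\mathrm{Sgn}(y_{k+1}). \tag{2}$$
This is the class of [1] with $f=0$, $B=M$, $C=I$, $D=0$ and $P=M^{-1}$. Hence (1) has a unique Lipschitz solution [1, Corollary 1].

The step (2) is uniquely solvable, since it says that $s_{k+1}$ minimizes $\frac h2s^TMs-y_k^Ts$ on $[-1,1]^m$. By monotonicity of $\mathrm{Sgn}$, the map $y_k\mapsto y_{k+1}$ is nonexpansive for the norm $\|y\|_P=(y^TPy)^{1/2}$.

**Definition 1.** The *reaching time* $T$ is the first time at which $y(t)=0$. The *reaching index* $k_h$ is the first index at which $y_k=0$. The *minimum time* is $T_{\min}=\|M^{-1}y_0\|_\infty$.

Both $T$ and $k_h$ are finite (Lemma 2 below), and
$$M^{-1}y_0=\int_0^Ts\,dt=h\sum_{k=1}^{k_h}s_k . \tag{3}$$
Thus $T\ge T_{\min}$ and $k_h\ge\lceil T_{\min}/h\rceil$. The scalar formulas are the cases of equality.

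**Remark 1.** Equality holds if $M$ is strictly diagonally dominant. By Lemma 1, no coordinate then changes sign or leaves zero. Since $y_{k_h-1}^Ts_{k_h}=hs_{k_h}^TMs_{k_h}>0$, some component of the control is saturated before the last step and keeps its sign at the last step. So $T_{\min}>h(k_h-1)$, and $T=T_{\min}$ follows from Lemma 2. Related equality cases are studied in [6].

## 4 Convergence results and cost of the simulation

The first lemma uses the error analysis of [16].

**Lemma 2.** *One has $T\le\sqrt{m\chi}\,T_{\min}$, $k_h\le\lceil\sqrt{m\chi}\,T_{\min}/h\rceil$ and $|hk_h-T|\le(2+\sqrt{m\chi})\,h$.*

**Proof:** Multiply (1) by $y^TP$ and (2) by $y_{k+1}^TP$. Since $\|y\|_1\ge\sqrt{\lambda_{\min}}\|y\|_P$, we get
$$\frac{d}{dt}\|y\|_P\le-\sqrt{\lambda_{\min}}\quad(y\ne0),\qquad \|y_{k+1}\|_P\le\big(\|y_k\|_P-h\sqrt{\lambda_{\min}}\big)_+ . \tag{4}$$
As $\|y_0\|_P\le\sqrt{m\lambda_{\max}}\,T_{\min}$, the first two bounds follow.

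Let $y^h$ be the linear interpolant of the iterates and choose $s_0\in\mathrm{Sgn}(y_0)$. On $(kh,(k+1)h)$,
$$\frac{d}{dt}\tfrac12\|y-y^h\|_P^2=-(s-s_{k+1})^T(y-y^h)\le\|y^h\|_1-s_{k+1}^Ty^h .$$
The right-hand side is convex in $t$ and vanishes at the right endpoint. At the left endpoint it equals
$$(s_k-s_{k+1})^Ty_k\le h(s_k-s_{k+1})^TMs_{k+1}\le\tfrac h2\big(s_k^TMs_k-s_{k+1}^TMs_{k+1}\big).$$
Summation gives $\|y-y^h\|_P\le h\sqrt{m\lambda_{\max}}$ at all times. It remains to apply (4) to $y$ from time $hk_h$, and to the iterates from index $\lceil T/h\rceil$. □

**Proposition 1.** *Given $M$, $y_0$ and $\delta\in(0,1)$, the time $T$ can be computed with relative error at most $\delta$ in polynomial space. The running time is polynomial in the size of the data, in $\chi$ and in $1/\delta$.*

**Proof:** Choose a rational $\alpha\le\sqrt{\lambda_{\min}}$ and an integer $C\ge\sqrt{m\chi}$, each within a constant factor of its bound. Set $h=\delta T_{\min}/(C+4)$ and $\bar k=\lceil CT_{\min}/h\rceil\ge k_h$.

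Each step of (2) is a rational convex quadratic program, and such programs are solvable exactly in polynomial time [17]. Round each iterate with $P$-norm error at most $h\alpha/\bar k$. By nonexpansiveness, the accumulated error is at most $h\alpha$. Stop at the first index $k$ whose computed iterate has $P$-norm at most $h\alpha$. By (4), $k\le k_h\le k+2$, so $|hk-T|\le\delta T_{\min}\le\delta T$.

Only one iterate and a counter are stored. Both have polynomial size, because $\log\chi$ is polynomially bounded in the size of $M$. □

The next lemma describes the event-driven method. It rests on the classical decrease of the speed along convex gradient flows [18]. An *event* is the end of a linear piece of the trajectory on $[0,T]$.

**Lemma 3.** *The solution of (1) is piecewise linear, with fewer than $3^m$ events. The time and the state at the $j$th event are rational, of size at most $j$ times a polynomial in the size of the data.*

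**Proof:** At $y\ne0$, let $s$ minimize $s^TMs$ on $\mathrm{Sgn}(y)$. The optimality conditions give $s\in\mathrm{Sgn}(y-tMs)$ for small $t>0$. The set of $t\ge0$ for which this holds is a compact interval, whose right endpoint is $y_i/(Ms)_i$ for some $i$. The solution follows this segment.

At the endpoint, $s$ is still admissible. It is no longer the minimizer, since otherwise the interval would extend. The minimum value therefore decreases strictly. It depends only on the sign pattern of the state, so no pattern is used twice.

Finally, $s$ solves a linear system formed from $M$ and has polynomial size. Each segment thus applies a rational linear map of polynomial size to the pair (state, time). □

**Corollary 1.** *The numbers $T$ and $k_h$ can be computed exactly in exponential time.*

**Proof:** For $T$, use Lemma 3. For $k_h$, there are at most exponentially many steps, and each applies one of at most $3^m$ rational affine maps of polynomial size. □

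## 5 Relaxation programs

From now on $\varepsilon\in(0,1/10]$ is a fixed rational, and $\eta=\varepsilon/10$. The expression "for $\mu$ small enough" always stands for polynomially many conditions $C\mu\le1$, with each $C$ computable in polynomial time. A suitable $\mu\le 1/2$ of polynomial size can then be computed.

**Definition 2.** A *program* acts on $d$ registers $z\in\mathbb R^d$. It consists of an initial vector, an integer $p$ written in unary, a symmetric matrix $W$ with zero diagonal and $\|W\|_\infty\le\eta$, and a list of $r\ge1$ instructions of two kinds:

- $\mathrm{MAX}(j)$ replaces $z_j$ by $\max(z_j,(Wz)_j)$;
- $\mathrm{LOAD}(S)$ replaces $z_S$ by the unique solution of $z_S=(Wz)_S$, the other registers being fixed.

Each instruction carries a residue class modulo a power of two not exceeding $2^p$. In round $\rho=0,\dots,2^p-1$, the instructions whose class contains $\rho$ are executed in the order of the list. One register $o$ starts at zero and belongs to none of the sets $S$. Its final content $V\ge0$ is the *value* of the program.

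Neither instruction increases $\|z\|_\infty$, and both commute with multiplication by a positive scalar.

### 5.1 Exact computations

**Lemma 4.** *Deciding whether a program has value zero is EXPTIME-hard.*

**Proof:** Consider a one-tape binary Turing machine, with absorbing halting states, which stops within $2^p$ moves. Here $p$ is polynomial in the length of the input.

Following [14], encode each half of the tape by $x=\sum_{i\ge1}(1+2b_i)4^{-i}$, which is rational because the tape is eventually zero. Then:

- the first bit is $(4x-2)_+-(4x-3)_+$;
- removing it gives $4x-1-2b_1$, and inserting a bit $b$ gives $(1+2b+x)/4$;
- the product of $x\in[0,1]$ and a bit $b$ is $(x+b-1)_+$.

Encode the control state by indicator coordinates, and keep one coordinate equal to $1$. One move is then a composition $F$ of finitely many maps $v\mapsto(A_iv)_+$ with rational matrices. Index them by $i\in\mathbb Z/L\mathbb Z$, with $L\ge3$, so that $A_i$ maps layer $i$ to layer $i+1$.

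For each layer take two blocks of registers $U_i$ and $X_i$, of the dimension of that layer. Set
$$W_{U_{i+1}U_i}=\mu^2A_i,\qquad W_{X_iU_i}=\mu I,\qquad W_{U_{i+1}X_i}=-\mu A_i .$$
Join $o$ with weight $\mu$ to the register of $U_0$ which indicates acceptance. Complete $W$ by symmetry and by zeros. Then $\|W\|_\infty\le\eta$ for $\mu$ small enough.

Let $[i,v]$ denote the state with $z_{U_i}=v$, $z_{X_{i-1}}=-\mu A_{i-1}^Tv$ and all other registers zero. From this state, apply MAX to each register of $U_{i+1}$. The only nonzero block adjacent to $U_{i+1}$ is $U_i$, so $z_{U_{i+1}}$ becomes $v'=\mu^2(A_iv)_+$.

Next apply $\mathrm{LOAD}(X_{i-1}\cup U_i\cup X_i)$. Its equations are
$$z_{X_{i-1}}=-\mu A_{i-1}^Tz_{U_i},\qquad z_{X_i}=\mu z_{U_i}-\mu A_i^Tv',$$
$$z_{U_i}=-\mu A_{i-1}z_{X_{i-1}}+\mu z_{X_i}+\mu^2A_i^Tv' .$$
They are solved by $z_{X_{i-1}}=0$, $z_{U_i}=0$ and $z_{X_i}=-\mu A_i^Tv'$. The block $X_i$ cancels the backward influence of $U_{i+1}$ exactly, and the new state is $[i+1,v']$.

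Start from $[0,v]$, where $v$ encodes the initial configuration. Let each round go once around the $L$ layers, and let the last round end with $\mathrm{MAX}(o)$. By homogeneity, the final content of $U_0$ is $\mu^{2L2^p}F^{2^p}(v)$. Therefore
$$V=\mu^{1+2L2^p}\ \text{ if the machine accepts},\qquad V=0\ \text{ otherwise}. \tag{5}$$
The lemma follows, since EXPTIME is closed under complementation. □

### 5.2 Computations with a gap

The value in (5) is too small to be detected by an approximation of polynomial size. To obtain a larger gap we use a program without feedback.

Let $N$ be strictly lower block triangular, and let $D=\mathrm{diag}(\mu I,\mu^2I,\dots)$ have the same blocks. The matrix $N^\mu=DND^{-1}+(DND^{-1})^T$ is symmetric, and
$$\|N^\mu\|_\infty=O(\mu),\qquad D^{-1}N^\mu D=N+E,\qquad E=D^{-2}N^TD^2,\qquad \|E\|_\infty=O(\mu^2). \tag{6}$$
The last block row of $E$ is zero.

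**Lemma 5.** *Let $\Phi$ be a circuit of NOR gates and let $p$ be even. One can compute in polynomial time a program and a rational $\vartheta>0$ such that $V\ge3\vartheta$ if $\exists b_1\forall b_2\cdots\forall b_p\,\Phi(b)$ is true, and $V\le\vartheta$ otherwise.*

**Proof:** We first use a strictly lower triangular integer matrix $N$ in place of $W$, and call $(Nz)_j$ the *input* of register $j$. Blocks are loaded one register at a time. The registers are as follows, in order. All but the first block start at zero.

- A constant block $w_0=(1,0,\dots,0)$, with coordinates numbered $0,\dots,p$.
- For $i=1,\dots,p$, two blocks $Y_i^0,Y_i^1$, both with input $w_{i-1}$. Here $w_i$ denotes the linear expression $Y_i^0+Y_i^1+(Y_i^1)_0\,e_i$.
- A block $Y$ with input $w_p$.
- One register per gate, in topological order. Its input is one minus the sum of its arguments, where the constant one and the variables are read from $w_p-Y$. The output gate is called $\xi_p$.
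- Registers $\xi_{p-1},\dots,\xi_0$, where $\xi_{i-1}$ has input $-\xi_i$.
- The register $o$, with input $\xi_0$.

The round with binary expansion $b_1\cdots b_p$, most significant bit first, has five stages.

1. For $i=1,\dots,p$, load $Y_i^{b_i}$ if $b_{i+1}=\dots=b_p=0$.
2. Apply MAX to the gates, in order.
3. For $i=p,\dots,1$, if $b_{i+1}=\dots=b_p=1$, apply LOAD to $\xi_{i-1}$ when $b_i=0$, and MAX when $b_i=1$.
4. Load $Y$, then the gates, in order.
5. In the last round, apply $\mathrm{MAX}(o)$.

Each condition is a residue class modulo a power of two.

In stage 1, $w_i$ increases by $(1,b_1,\dots,b_i,0,\dots,0)$ when $b_{i+1}=\dots=b_p=0$, and is unchanged otherwise. This is clear for $i=1$. It follows for larger $i$ by induction, because each load of $Y_i^0$ or $Y_i^1$ picks up exactly one increment of $w_{i-1}$.

Hence $w_p-Y=(1,b)$ in stage 2. The gates start from zero, so they evaluate $\Phi(b)$. Stage 4 resets $w_p-Y$ and the gates to zero. Stage 3 ends with $\xi_0=\max_{b_1}\min_{b_2}\cdots\min_{b_p}\Phi(b)$, which is copied to $o$. All registers are bounded by $2^p$.

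Now take $W=N^\mu$, with scalar blocks, and multiply the initial vector by $D$. By (6), the vector $D^{-1}z$ undergoes the same instructions with $N+E$ in place of $N$. Let $\Delta_j$ be the largest deviation of register $j$ between the two runs. It is at most the largest deviation of its input, so
$$\Delta\le|N|\Delta+\|E\|_\infty(2^p+\|\Delta\|_\infty)\mathbf 1 .$$
The matrix $(I-|N|)^{-1}$ is nonnegative and has polynomial size. Thus $\|\Delta\|_\infty\le1/4$ and $\|W\|_\infty\le\eta$ for $\mu$ small enough. Take $\vartheta=\mu^d/4$. □

## 6 Implementation of the programs by sliding mode systems

We first work with complementarity systems, whose nonnegative variables are called *gaps*. An approximate clock will apply forces to a block which holds the registers. Each force acts for longer than necessary, so errors in its duration have no effect on the result.

### 6.1 The registers

For $\zeta=(\zeta',z)\in\mathbb R^{2d}$, define the gaps $c$ and $u$ by
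$$G=\begin{pmatrix}I&\eta I\\ \eta I&(1+\eta^2)I-W\end{pmatrix},\qquad G\zeta=\begin{pmatrix}c\\u\end{pmatrix}.$$
Thus $c=\zeta'+\eta z$ and $u=\eta c+z-Wz$. The matrix $G$ is symmetric, with $\|G-I\|_\infty\le3\eta$.

A state is *ready* if $1\le c_j\le3$ for all $j$ and $\|z\|_\infty\le\eta/4$. In that case $\eta/2\le u_j\le7\eta/2$. A *stroke* of direction $\omega$ is a finite sequence of steps
$$\zeta^+=\zeta+\tau\omega+\ell,\qquad 0\le G\zeta^+\perp\ell\ge0, \tag{7}$$
whose lengths $\tau\ge0$ have a sum in $[1/2,3/2]$. Each step has a unique solution because $G>0$.

To the instructions we associate the directions
$$\begin{aligned}\mathrm{MAX}(j):&\quad \omega=-10(e_j,0),&&\omega'=2(e_j,0),\\ \mathrm{LOAD}(S):&\quad \omega=-10(\mathbf 1_S,\mathbf 1_S),&&\omega'=2(\mathbf 1_S,0).\end{aligned}$$

**Lemma 6.** *From a ready state, any stroke of direction $\omega$ followed by any stroke of direction $\omega'$ executes the instruction exactly on $z$, and ends in a ready state.*

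**Proof:** For $\mathrm{MAX}(j)$ put $S=\{j\}$. In the first stroke, solve (7) only for the $2|S|$ indices associated with $S$, with $\ell=0$ elsewhere. We check afterwards that the other gaps stay positive.

Let $\Delta=\zeta^+-\zeta$, so that $\Delta_i\ge-10\tau$. If $\Delta_i>0$, then $\ell_i>0$ and the new gap is zero. This gives $(G\Delta)_i\le0$, hence $\Delta_i\le3\eta\|\Delta\|_\infty$. It follows that $\|\Delta\|_\infty\le10\tau$.

Consequently a gap with $\omega_i=-10$ either becomes zero or decreases by at least $10\tau-30\eta\tau\ge9\tau$. These gaps never increase, and they vanish by the end of the stroke.

For $\mathrm{LOAD}(S)$, the stroke ends with $c_S=u_S=0$, so $z_S=(Wz)_S$. During the stroke, $|z_j-(Wz)_j|=|u_j-\eta c_j|\le7\eta/2$ for $j\in S$, and therefore $\|z\|_\infty\le4\eta$.

For $\mathrm{MAX}(j)$, the number $(Wz)_j$ is constant and $z_j$ is nondecreasing. It increases only in steps which end with $u_j=0$, hence with $z_j\le(Wz)_j$. At the end $c_j=0$ and $u_j\ge0$, so $z_j\ge(Wz)_j$. The final value is thus the required maximum, and $\|z\|_\infty\le\eta/4$ throughout.

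In both cases, for $j\notin S$, the numbers $c_j$ and $z_j$ are unchanged and $u_j\ge\eta-\eta/4-4\eta^2>0$. By uniqueness, we have described the solution of (7).

In the second stroke $G\omega'\ge0$, so $\ell=0$. The registers do not move, and each $c_j$ with $j\in S$ rises from $0$ into $[1,3]$. □

### 6.2 The clock

Let $\omega_1,\dots,\omega_{2r}$ be the directions of the instructions, in order. A round lasts $4r$ units of time, and the horizon is $H=4r\,2^p$.

If its instruction is executed in round $\rho$, direction $l$ receives the *slot* $[4r\rho+2l-2,\ 4r\rho+2l-1]$. Let $\Sigma_l$ be the union of these slots, extended periodically to $\mathbb R$. Distinct slots are at distance at least one.

**Lemma 7.** *One can compute in polynomial time $q\le1+2p+6r$ equations, with rational coefficients and initial values,*
$$\dot{\bar y}_i=a_i+\sum_{j<i}N_{ij}\bar\lambda_j+\bar\lambda_i,\qquad 0\le\bar y_i\perp\bar\lambda_i\ge0, \tag{8}$$
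*which have a solution on $[0,H]$ with the following properties. Each $\bar\lambda_i$ is a step function with jumps in $\frac12\mathbb Z$. For each $l$ there is an index $i(l)$ such that $\bar y_{i(l)}(t)=\mathrm{dist}(t,\Sigma_l)$ and $\bar\lambda_{i(l)}$ is the indicator of $\Sigma_l$.*

**Proof:** Call a function *available* if it is an affine function of the multipliers already constructed. A complementary pair $(\bar y,\bar\lambda)$ may be appended whenever $\dot{\bar y}-\bar\lambda$ is available.

Let $Q_\Pi$ be the $\Pi$-periodic indicator of $[\Pi/2,\Pi)$. The first pair is $\bar y_1=(H/2-t)_+$ and $\bar\lambda_1=Q_H$.

Suppose that $Q_\Pi$ is available. Let $t_0\in\{0,\Pi/2\}$ and $t_0<t_1<t_0+\Pi/2$. Define a $\Pi$-periodic function $\bar y$ which

- rises linearly from $0$ to $t_1-t_0$ on $[t_0-\Pi/2,t_0]$;
- falls with slope $-1$ on $[t_0,t_1]$;
- vanishes on $[t_1,t_0+\Pi/2]$.

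Let $\bar\lambda$ be the periodic indicator of the last interval. Then $\dot{\bar y}-\bar\lambda$ is constant on each half-period, so it is available. One pair therefore provides a new jump at the chosen phase $t_1$.

The two multipliers obtained for $t_1=\Pi/4$ and $t_1=3\Pi/4$ add up to $Q_{\Pi/2}$. Thus $2p$ pairs provide all the periods $H/2,\dots,4r$.

Finally, for the pair prescribed for $i(l)$, the function $\dot{\bar y}-\bar\lambda$ takes the values $\pm1$ and has two jumps per period, both in $\frac12\mathbb Z$. At most two pairs make it available, and the prescribed pair is then appended. □

### 6.3 Symmetric coupling

Call $h$ *admissible* if $1/(2h)$ is a positive integer, and set $n=q+2d$.

**Lemma 8.** *One can compute in polynomial time a symmetric matrix $M_1$ of order $n$, vectors $f$ and $x_0$, an index $*$ and rationals $\kappa,\gamma\in(0,1]$, with $\|M_1-I\|_\infty\le4\eta$ and $\|f\|_\infty\le2$, such that the following holds. For admissible $h$, let*
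$$x_{k+1}=x_k+h(f-M_1s_{k+1}),\qquad s_{k+1}\in\mathrm{Sgn}(x_{k+1}),\qquad \Lambda_k=h\sum_{j=1}^k(\mathbf 1-s_j). \tag{9}$$
*Then $x_k,\Lambda_k\in[0,1]^n$ for $kh\le H$. Moreover, $\Lambda_{*,k}=\kappa V$ and $x_{*,k}\ge\gamma$ for $H-\frac34\le kh\le H-\frac14$.*

**Proof:** Take the $q$ clock variables as scalar blocks, followed by one block for the $2d$ gaps of Section 6.1. Extend $N$ by placing $G\omega_l$ in column $i(l)$ of the last block row, and extend $a$ by zeros. With the notation of (6), set
$$M_1=\mathrm{diag}(I,G)+N^\mu .$$
For $\mu$ small enough, $\|M_1-I\|_\infty\le4\eta$.

Multiply the initial registers by a rational $\beta\in(0,1]$ so that $\|z\|_\infty\le\eta/4$. Let $\zeta_0$ be the corresponding ready state with $c=\mathbf 1$, and let $\hat y_0=(\bar y(0),G\zeta_0)$. Consider
$$\hat y_k=\hat y_0+kha+\big(\mathrm{diag}(I,G)+N+E\big)\hat\Lambda_k,\qquad 0\le\hat y_k\perp\hat\lambda_k\ge0, \tag{10}$$
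where $\hat\Lambda_k=h\sum_{j=1}^k\hat\lambda_j$. The matrix in (10) is $D^{-1}M_1D$, so the solution exists and is unique.

*Bound on the multipliers.* If $\hat\lambda_{i,k}>0$, then $\hat y_{i,k}=0\le\hat y_{i,k-1}$. Hence
$$\hat\lambda_k\le|a|+(A+|E|)\hat\lambda_k,\qquad A=|N|+\mathrm{diag}(0,|G-I|).$$
The matrix $A$ is block triangular, with spectral radius at most $3\eta$. So $(I-A)^{-1}$ is nonnegative, and $\Gamma=\|(I-A)^{-1}\|_\infty$ has polynomial size and does not depend on $\mu$. For $\mu$ small enough we obtain $\|\hat\lambda_k\|_\infty\le2\Gamma\|a\|_\infty$. In particular $E\hat\Lambda_k=O(\mu^2)$ for $kh\le H$, uniformly in $h$.

*Accuracy of the clock.* The multipliers in (8) are constant on each grid cell. The sampled solution of (8) therefore solves the clock rows of (10) with $E=0$.

Each clock row has the form $\hat y_{i,k}=\phi_k+\hat\Lambda_{i,k}$ with $\phi_0\ge0$, and complementarity gives $\hat\Lambda_{i,k}=\max_{j\le k}(-\phi_j)_+$. This map is $1$-Lipschitz in the supremum norm, as in [19]. The deviations
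$$\Delta_i=\max_{kh\le H}\Big|\hat\Lambda_{i,k}-\int_0^{kh}\bar\lambda_i\,dt\Big|$$
thus satisfy $\Delta_i\le\sum_{j<i}|N_{ij}|\Delta_j+O(\mu^2)$. Hence they are $O(\Gamma\mu^2)$. For $\mu$ small enough, they and the deviations of the clock gaps are at most $1/8$.

*Exactness of the registers.* It follows that $\hat\Lambda_{i(l)}$ increases only at grid times within $1/8$ of $\Sigma_l$, and that its total increase around each slot lies in $[3/4,5/4]$. At most one of these $2r$ multipliers moves at any step.

The last block row of $E$ is zero, so the last block of $\hat y_k$ is exactly $G\zeta_k$, where
$$\zeta_k=\zeta_0+\sum_l\hat\Lambda_{i(l),k}\,\omega_l+(\text{last block of }\hat\Lambda_k).$$
This block performs the strokes (7) in the prescribed order. By Lemma 6, for $H-\frac34\le kh\le H-\frac14$ the program has been executed and the state is ready.

Let $*$ be the index of the gap $u_o$. No direction $\omega_l$ has a component along $z_o$. At these times we therefore have $\hat\Lambda_{*,k}=\beta V$ and $\hat y_{*,k}\ge\eta/2$.

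*Return to the sign function.* Set $x_k=D\hat y_k$, $s_k=\mathbf 1-D\hat\lambda_k$ and $f=Da+M_1\mathbf 1$. For $\mu$ small enough, $\|f\|_\infty\le2$, and $x_k$, $D\hat\lambda_k$ and $D\hat\Lambda_k$ lie in $[0,1]^n$ for $kh\le H$. Then $s_k\in\mathrm{Sgn}(x_k)$, and (10) becomes (9). Take $\kappa=\mu^{q+1}\beta$ and $\gamma=\mu^{q+1}\eta/2$. □

### 6.4 Removal of the drift

It remains to generate $f$ by further relays, and to make coordinate $*$ the last one to vanish, as in Example 1.

**Proposition 2.** *From a program with value $V$, one can compute in polynomial time a symmetric matrix $M$ of order $m=O(d+r+p)$ with $\|M-I\|_2\le\varepsilon$, a state $y_0$, and rationals $\kappa,h_0\in(0,1]$ such that*
$$T=T_{\min}+\kappa V,\qquad k_h=\lceil T/h\rceil\quad\text{for all admissible }h\le h_0 .$$

**Proof:** Let $g_2=4e_*$, $g_1=f-g_2$ and $K=\lceil100n/\eta^2\rceil$. Add two groups of $K$ coordinates:
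$$M=\begin{pmatrix}M_1&-g_1\mathbf 1^T/K&-g_2\mathbf 1^T/K\\-\mathbf 1g_1^T/K&I&0\\-\mathbf 1g_2^T/K&0&I\end{pmatrix}.$$
Then $\|M-I\|_2\le4\eta+(\|g_1\|_2+\|g_2\|_2)/\sqrt K\le5\eta\le\varepsilon$. Also $\|g_i\|_1/K\le\theta$, where $\theta=10^{-3}$.

The first block starts at $x_0$. The coordinates of the first group start at $(1-g_1^T\mathbf 1/K)(H-\frac12)$, and those of the second group at $2H$. Let $h\le h_0=\gamma/25$ be admissible.

By uniqueness, the coordinates of group $i$ share a value $v_i$ and a control $\sigma_i$. With the controls taken at the new time, (2) reads
$$x^+=x+h(-M_1s+g_1\sigma_1+g_2\sigma_2),\qquad v_i^+=v_i+h(g_i^Ts/K-\sigma_i).$$
Lemma 1 applies to each $v_i$. Since $H\ge4$, the first index $k_2$ with $v_2=0$ satisfies $k_2h>H+3$.

*First phase.* While $\sigma_1=\sigma_2=1$, the first block follows (9), and
$$v_{1,k}=(1-g_1^T\mathbf 1/K)(H-\tfrac12-kh)-g_1^T\Lambda_k/K .$$
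This expression decreases with $k$. It describes the solution up to the last index $k_1$ at which it is nonnegative. We have $H-\frac34\le k_1h\le H-\frac14$ and $v_{1,k_1}\le(1+\theta)h$.

By Lemma 8, $\Lambda_{*,k_1}=\kappa V\le1$ and $x_{*,k_1}\ge\gamma$. By Lemma 1, $v_1$ vanishes from index $k_1+2$ on, and $|\sigma_1|\le\theta$ afterwards. Each coordinate of $x$ moves by at most $12h$ per step. During these two steps, $x_*$ thus stays positive and $\|x\|_\infty\le2$.

*Second phase.* After index $k_1+2$, every $x_j$ with $j\ne*$ obeys Lemma 1 with a perturbation at most $1/10$. All these coordinates vanish before time $H+3$ and remain zero.

Meanwhile $x_*$ increases at rate at least $4-1-\frac1{10}$ as long as $\sigma_2=1$. Hence $x_{*,k_2}\ge7$.

*Last phase.* After index $k_2$, only $x_*$ is nonzero, and all the other controls have modulus at most $1/10$. The coordinate $x_*$ now obeys Lemma 1 with a perturbation at most $1/10$. It stays positive until index $k_h$, and $h(k_h-k_2)\ge6$.

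We have shown that $s_{*,k}=1$ for $k_1<k<k_h$. At the last step,
$$s_{*,k_h}=(M^{-1})_{**}\,x_{*,k_h-1}/h\in(0,1].$$
Identity (3) now gives
$$(M^{-1}y_0)_*=h(k_h-1+s_{*,k_h})-\kappa V\ge hk_h-2 .$$
By the description of the last phase, every other component of $M^{-1}y_0$ has modulus at most $hk_h-5$. Therefore $(M^{-1}y_0)_*=T_{\min}$, and
$$k_h=\lceil(T_{\min}+\kappa V)/h\rceil .$$
Letting $h\to0$ and using Lemma 2 yields $T=T_{\min}+\kappa V$. □

## 7 Complexity of the reaching phase

In this section $\mathcal M_\varepsilon$ denotes the class of symmetric positive definite rational matrices, of arbitrary order, with $\|M-I\|_2\le\varepsilon$. The statements hold for every fixed $\varepsilon>0$, since the class grows with $\varepsilon$.

**Proposition 3.** *The following problems are EXPTIME-complete, both for general symmetric positive definite rational matrices and for $M\in\mathcal M_\varepsilon$:*

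1. *given $M$ and $y_0$, decide whether $T=T_{\min}$;*
2. *given $M$, $y_0$ and $h$, decide whether $k_h=\lceil T_{\min}/h\rceil$.*

*In particular, neither can be solved in polynomial time.*

**Proof:** Both belong to EXPTIME by Corollary 1. In Proposition 2, $T=T_{\min}$ if and only if $V=0$, so the first problem is hard by Lemma 4.

For the second, choose an admissible $h\le h_0$ of polynomial size such that $T_{\min}/h$ is an integer. Then $k_h=T_{\min}/h$ if and only if $V=0$.

The last assertion follows from the time hierarchy theorem, which gives $\mathrm P\ne\mathrm{EXPTIME}$ [15]. □

**Proposition 4.** *Given $M\in\mathcal M_\varepsilon$, $y_0$ and a tolerance $\delta$ written in binary, computing $T$ with relative error at most $\delta$ is PSPACE-hard, and can be done in polynomial space.*

**Proof:** The upper bound is Proposition 1. Deciding the truth of the formulas in Lemma 5 is PSPACE-complete [15]. By that lemma and Proposition 2, $T-T_{\min}$ is at least $3\kappa\vartheta$ for a true formula and at most $\kappa\vartheta$ for a false one. For these instances Lemma 2 gives $T\le2mT_{\min}$. Any tolerance $\delta\le\kappa\vartheta/(4mT_{\min})$ therefore separates the two cases. □

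**Corollary 2.** *There is $c>0$, depending on $\varepsilon$, with the following property. For every large $m$ there are $M\in\mathcal M_\varepsilon$ of order $m$ and $y_0$, of size polynomial in $m$, for which the trajectory has at least $2^{cm}$ events and the denominator of $T$ has at least $2^{cm}$ digits.*

**Proof:** Use the construction of Lemma 4 with three scalar layers, $A_i=1$ and $v=1$. Then $d$ and $r$ are constants, and $V=\mu^{1+6\cdot2^p}$.

Proposition 2 gives an instance of order $O(p)$ and of size polynomial in $p$, with
$$0<T-T_{\min}\le2^{-2^p}.$$
The number $T_{\min}$ has polynomial size, so the denominator of $T$ has at least $2^p-p^{O(1)}$ binary digits. By Lemma 3 there are at least $2^p/p^{O(1)}$ events. Intermediate values of $m$ are obtained by adding decoupled coordinates which start at zero. □

## 8 Conclusions

Symmetry and positive definiteness of $M$ make the reaching phase unique, nonexpansive and finite, and they make each implicit step a convex program. They do not make the reaching phase easy to predict, even when $M$ is close to the identity. The validity of the scalar formula for the number of steps is EXPTIME-complete to decide, and a method which visits every event needs exponential time in the worst case.

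For well-conditioned matrices, the implicit Euler method has a cost polynomial in the size of the data and in $1/\delta$. Unless $\mathrm P=\mathrm{PSPACE}$, no method can replace $1/\delta$ by $\log(1/\delta)$ in this statement.

The hard instances contain widely separated scales, and the results make no claim about typical systems. We do not know whether the lower bounds persist when each entry of the data has only $O(\log m)$ digits.
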